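# Robust Filtering with Coherent Lower Previsions in Constant Time per Step, up to an Arbitrarily Small Enlargement of the Model

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider state estimation when the prior, transition and measurement models are coherent lower previsions. The general solution of Benavoli, Zaffalon and Miranda runs backwards through all past measurements, so its memory and its work per step grow linearly with the time $t$. We give a deterministic recursive filter that makes a bounded number of real-arithmetic operations and model queries per step and stores $O(\log t\log\log t)$ bits. It applies to arbitrary time-varying models with a common bounded state space and finite measurement sets, and it needs no mixing or stability assumption. For every record of positive upper probability, its output is at least as cautious as the exact posterior. Up to a prescribed tolerance, it is also at least as informative as the exact posterior of a slightly enlarged model. The enlargement is arbitrarily small and independent of $t$, although the constants are large. For finite-state models built from finitely many polytopes, only the likelihoods need to be widened. For that guarantee we prove that $\Omega(\log t)$ bits are necessary.

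**Index Terms—** Coherent lower previsions, generalized Bayes rule, recursive estimation, robustness.

## I. INTRODUCTION

The subject of this paper is the online estimation of the state of a discrete-time system whose distributions are only known to lie in given sets. When the distributions are known precisely, the Bayesian filter is recursive: each posterior is obtained from the previous one and the new measurement. On a finite state space this takes a fixed number of operations per step.

Benavoli, Zaffalon and Miranda [1] solved the problem for arbitrary closed convex sets of distributions, represented by Walley's *coherent lower previsions* (CLPs) [2]. Their main theorem gives the posterior lower expectation as the root of a function that is evaluated by going back from the current time to the initial state. The whole record must therefore be stored, and processing $t$ measurements takes order $t^2$ local computations. Later exact methods for credal trees and hidden Markov models [3]–[5] also pass over the record. So do the unrolling methods for monitoring Markov decision processes and interval models [6]–[8].

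There are three familiar ways to avoid this pass. The first is to propagate the extreme points of the posterior set [6], [9], whose number can become very large. The second is to use a tractable family, such as the density-ratio class [10], which restricts the model. The third, suggested in [1], is to stop the backward recursion after a fixed number of steps. It relies on forgetting of the remote past, which is known for precise filters under mixing conditions [11] but fails in general.

In this paper we pay for the approximation with a little additional imprecision in the model. Our contributions are as follows.

First, for the general models of [1] on a common bounded state space, we construct a filter with *constant worst-case work per step* and $O(\log t\log\log t)$ bits of memory (Theorem 3). Its set of distributions always contains the exact posterior set. Up to a prescribed tolerance, it is contained in the exact posterior set of the model enlarged by $\delta$, where $\delta>0$ is arbitrary and does not depend on $t$. Nothing is assumed about mixing or about how the data are generated.

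Second, for finite-state models built from finitely many polytopes, the prior and the transitions need no enlargement (Theorem 2). It suffices to widen the likelihoods by a factor arbitrarily close to one.

Third, the memory in Theorem 2 is optimal up to the factor $\log\log t$, and some tolerance in the model is necessary for sublinear memory (Theorem 4).

Several of our tools are borrowed. Summarising blocks of doubling length is the merge-and-reduce method [12], [13], and a related cascade is used for set enclosures in [14]. Logarithmic grids come from the approximation of Pareto sets [15]. Lemma 1 is a signed form of the usual nonexpansiveness argument for monotone homogeneous maps [16]. Errors proportional to the length of a word appear for distance automata in [17]. Choosing the cheapest of many cuts is the shifting idea of [18], and the geometric scales in our lower bound follow [19].

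Ordinary merge-and-reduce commits an error at each of its $\log_2t$ levels, so its summaries must be refined as $t$ grows. Our main technical step (Lemmas 3–7) shows that a *fixed* number of gambles per level suffices. The reason is that, at any one time, the backward recursion is sensitive to only boundedly many scales.

## II. ROBUST FILTERING

Let each state $X_k$ take values in a bounded set $\mathcal X\subset\mathbb R^d$, and each measurement $Y_k$ in a finite set with at least two elements. A *gamble* is a bounded real function $h$. We write $h^+,h^-$ for its positive and negative parts, and $\operatorname{osc}(h)=\sup h-\inf h$.

A CLP $\underline P$ is a superadditive, positively homogeneous functional on gambles with $\underline P[h]\ge\inf h$. It is the minimum of the weak\*-compact convex set $\mathcal M(\underline P)$ of linear previsions (finitely additive expectations) that dominate it [2, Ch. 3].

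The model consists of CLPs $\underline E_{X_0}$, $\underline E_{X_k}[\cdot|x_{k-1}]$ and $\underline E_{Y_k}[\cdot|x_k]$, combined under the epistemic irrelevance assumptions of [1, Lemma 1]. Given a record $y_1,\dots,y_t$, let $\underline\ell_k(x)$ and $\overline\ell_k(x)$ be the lower and upper probabilities of $y_k$ given $X_k=x$. With products denoting composition, put
$$F_kh(x)=\underline E_{X_k}\big[\underline\ell_kh^+-\overline\ell_kh^-\,\big|\,x\big],\qquad G_t=\underline E_{X_0}F_1\cdots F_t.\tag{1}$$
These maps are monotone, positively homogeneous and superadditive. The lower and upper probabilities of the record are $G_t1$ and $-G_t(-1)$.

**Theorem 1** ([1, Theorem 2]). *If every record has positive lower probability, the posterior lower prevision of a gamble $g(X_t)$ is the unique $\mu$ with $G_t(g-\mu)=0$.*

We shall only assume that the observed record has positive *upper* probability. As in [5], we set
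$$\underline E_t[g]=\sup\{\mu:G_t(g-\mu)\ge0\}.\tag{2}$$
This is a CLP, by the properties of $G_t$. It agrees with Theorem 1 when that theorem applies, and it can only decrease when $G_t$ decreases.

A *filter* is a deterministic algorithm that reads the current measurement and local models, updates a string of bits called its *memory*, and returns an estimate. An *operation* is an arithmetic operation, comparison, exponential, logarithm or integer part on real numbers, or a standard word operation on $O(\log t)$ bits. No real number is carried from one step to the next.

## III. LOWER OPERATORS

In Sections III and IV, $\mathcal X=\{1,\dots,n\}$ and gambles are vectors.

### A. Main definitions and results

**Definition 1.** A *lower operator of range $R$* is a map $Fh(x)=\min_{v\in V_x}v\cdot h$, where each set of *rows* $V_x$ is a nonempty compact subset of
$$W_R=\Big\{v\in\mathbb R_{\ge0}^n:\ \sum_zv_z\le e^R,\ \ v_z=0\text{ or }v_z\ge e^{-R}\text{ for each }z\Big\}.$$

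Ranges add under composition. Indeed, the rows of $FF'$ are the vectors $\sum_zv_zv^z$ with $v\in V_x$ and $v^z\in V'_z$.

For $a\in\mathbb R$ put $S_ah=e^ah^+-e^{-a}h^-$. Then $S_aS_b=S_{a+b}$, and $S_ah$ is nondecreasing in both $a$ and $h$. Also
$$S_{-a}h\le h-\tfrac a2|h|\qquad(0\le a\le1).\tag{3}$$
For $a\ge0$, the map $S_{-a}$ is a lower operator of range $a$.

**Definition 2.** The *$\eta$-widened posterior* $\underline E^\eta_t$ is given by (2) with $G_t$ replaced by
$$G^\eta_t=\underline E_{X_0}F_1S_{-\eta}\cdots F_tS_{-\eta}.$$

Since $e^{-\eta}S_{-\eta}h=e^{-2\eta}h^+-h^-$, this is the exact posterior after all lower likelihoods have been multiplied by $e^{-2\eta}$. For an interval $I=(p,q]$, write $|I|=q-p$ and $F_I=F_{p+1}\cdots F_q$.

**Lemma 1.** *If $F$ is monotone and positively homogeneous and $a\ge0$, then*
$$FS_a\ge S_aF,\qquad FS_{-a}\le S_{-a}F.\tag{4}$$
*Consequently,*
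$$F_IS_{-a|I|}\ \le\ F_{p+1}S_{-a}\cdots F_qS_{-a}\ \le\ S_{-a|I|}F_I.\tag{5}$$

*Proof:* The gambles $S_ah$ and $S_{-a}h$ are the pointwise maximum and minimum of $e^ah$ and $e^{-a}h$. This gives (4), and repeated use of (4) gives (5). ∎

Thus an error of size $\eta m$ made $m$ steps ago is no worse than widening the last $m$ likelihoods by $\eta$.

### B. Gambles on a logarithmic grid

Fix $\kappa\ge1$ and $0<\eta\le1$, and set
$$\tau=\eta/10,\qquad \sigma_j=2^j\tau,\qquad \xi=\kappa+\ln(4/\tau).$$
For an even integer $M\ge4$, let
$$R=2\kappa M+1,\qquad L=2\Big\lceil\frac{2R+\ln(4n/\tau)}{\tau}\Big\rceil,\qquad N=nL,$$
$$\Lambda=L+2M+7,\qquad B=\xi n^2(4+\log_2\Lambda).$$
Since $B=O(\log M)$, we can fix $M$ so that
$$16B+19\le\tau M.\tag{6}$$
Define
$$\Gamma(\epsilon,\rho)=\{0\}\cup\{\pm e^{i\epsilon}:i\in\mathbb Z,\ |i\epsilon|\le\rho\},\qquad H_j=\Gamma(\sigma_j,N\sigma_j)^n.$$
The set $H_j$ has $(4N+3)^n$ elements, whatever the value of $j\ge0$.

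**Lemma 2.** *Let $F$ have range $2^jR$, let $h\in H_j$, and let $\epsilon\ge\tau/2$ be such that $2N\sigma_j/\epsilon$ is an integer. Then the entries of $Fh$ can be rounded down to $\Gamma(\epsilon,2N\sigma_j)$, and the result is at least $FS_{-\epsilon}h$.*

*Proof:* Put $\rho=N\sigma_j$, so that $\rho\ge2^jR+\ln(4/\tau)$. Let $z=Fh(x)=v\cdot h$, where $v$ is a minimising row. Then $|z|\le e^{2^jR+\rho}\le e^{2\rho}$, so rounding is possible.

If $z=0$ or $|z|\ge e^{-2\rho}$, the rounded value is at least $S_{-\epsilon}z$, and (4) applies. Otherwise rounding loses at most $e^{-2\rho}$, while $v\cdot|h|\ge e^{-2^jR-\rho}$. By (3),
$$v\cdot S_{-\epsilon}h\le z-\tfrac\tau4e^{-2^jR-\rho}\le z-e^{-2\rho}.\qquad∎$$

A *gap* of a gamble $w$ is a number $\big|\ln|w(x)|-\ln|w(z)|\big|$ with $w(x)w(z)\ne0$. Given a threshold, sort the nonzero coordinates by decreasing modulus and split the list wherever the gap between neighbours exceeds the threshold. The parts are called *clusters*.

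We call $w$ *$j$-aligned* if each of its gaps is a multiple of $\sigma_j$ or exceeds $L\sigma_j$. On such gambles, an inequality known only on $H_j$ holds with a loss that does not grow with $j$.

**Lemma 3.** *Let $F$ have range $2^jR$, and let $\hat F$ be a lower operator with $\hat Fh\ge Fh$ for all $h\in H_j$. Then $\hat FS_\tau w\ge FS_{-\tau}w$ for every $j$-aligned $w$.*

*Proof:* Assume $w\ne0$. Put $\beta=e^{2^jR}$ and $K=e^{L\sigma_j/2}$, so that $K\ge4n\beta^2/\tau$. Let $C_1,\dots,C_m$ be the clusters for the threshold $L\sigma_j$, in decreasing order of modulus. Let $\lambda_i$ and $\lambda'_i$ be the largest and smallest moduli on $C_i$. Then $\lambda_{i+1}\le\lambda'_i/K^2$. Define
$$P_i=\{x\in C_1\cup\dots\cup C_{i-1}:w(x)>0\},\qquad w_i=w\mathbf 1_{C_i}+K\lambda_i\mathbf 1_{P_i}.$$
Alignment gives $w_i/\lambda_i\in H_j$. Moreover, $\sum_iw_i\le w+(n/K)w^+\le S_\tau w$. By superadditivity, $\hat FS_\tau w\ge\sum_iFw_i$.

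Fix $x$, let the row $v_i$ attain $Fw_i(x)$, and put $\Sigma=\sum_iv_i\cdot w_i$. It suffices to find a row $v\in V_x$ with $v\cdot S_{-\tau}w\le\Sigma$.

If $v_i\cdot|w_i|=0$ for all $i$, then $\Sigma=0$ and $v_m$ vanishes wherever $w>0$. So $v_m$ will do. Otherwise let $i$ be the first index with $v_i\cdot|w_i|>0$. For $l>i$ we have $|v_l\cdot w_l|\le\beta K\lambda_l\le\beta\lambda'_i/K$, and hence
$$\Sigma\ge v_i\cdot w_i-(n-1)\beta\lambda'_i/K.$$

If $v_i$ vanishes on $P_i$, it is nonzero somewhere on $C_i$. The clusters before $C_i$ contribute nothing positive to $v_i\cdot S_{-\tau}w$, so (3) gives
$$v_i\cdot S_{-\tau}w\le v_i\cdot w_i-\frac{\tau\lambda'_i}{2\beta}+\frac{\beta\lambda'_i}{K}\le\Sigma.$$

If $v_i$ does not vanish on $P_i$, then $i>1$ and
$$\Sigma\ge(K/\beta-\beta-n\beta/K)\lambda_i\ge\beta\lambda_i.$$
The row $v_{i-1}$ vanishes on $C_{i-1}\cup P_{i-1}\supseteq P_i$. Hence $v_{i-1}\cdot S_{-\tau}w\le\beta\lambda_i\le\Sigma$. ∎

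We measure the cost of aligning a gamble $u$ at level $l$ by
$$r_l(u)=\min\{\sigma_l,\gamma\},$$
where $\gamma$ is the largest gap of $u$ not exceeding $\Lambda\sigma_l$, or $0$ if there is none.

**Lemma 4.** *Let $r=r_l(u)$. There is a gamble $u^*$ with $S_{-r}u\le u^*\le S_ru$ such that each gap of $u^*$ is a multiple of $\sigma_l$ or exceeds $(\Lambda-1)\sigma_l$.*

*Proof:* Form clusters with threshold $\Lambda\sigma_l$. Keeping the signs, increase each log-modulus by the least amount that makes its distance from the top of its cluster a multiple of $\sigma_l$. This amount is at most $\sigma_l$, which gives the claim on gaps and settles the case $r=\sigma_l$.

If $r<\sigma_l$, every gap is at most $r$ or exceeds $\Lambda\sigma_l\ge2r$. Going down the sorted list, we see that each coordinate is within $r$ of the top of its cluster. It therefore moves by at most $r$. ∎

### C. Slow sequences

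A sequence of gambles $(u_k)_{k\in\mathbb Z}$ is *slow* if every nonzero $|u_{k-1}(x)|$ is within a factor $e^\xi$ of some $|u_k(z)|$. Cancellation can prevent the backward recursion from being slow, but a small modification repairs this.

**Lemma 5.** *Let $F_{p+1},\dots,F_q$ have range $\kappa$. For every $h$ there is a slow sequence with $u_q=h$ and*
$$F_kS_{-\tau}u_k\le u_{k-1}\le F_ku_k\qquad(p<k\le q).$$

*Proof:* Put $u_k=h$ for $k\ge q$ and $u_k=0$ for $k<p$. Given $u_k$ with $p<k\le q$, let the row $v$ attain $F_ku_k(x)$, and let $m=v\cdot|u_k|$. By (3), both $v\cdot u_k$ and $v\cdot u_k-\tau m/2$ satisfy the required inequalities. Let $u_{k-1}(x)$ be the one of larger modulus.

This value is zero if $m=0$. Otherwise its modulus lies in $[\tau m/4,2m]$, and $m$ is within a factor $e^\kappa$ of $\max\{|u_k(z)|:v_z>0\}$. ∎

Let $\operatorname{val}(s)$ be the exponent of the largest power of two dividing $s$, with $\operatorname{val}(0)=\infty$. The next bound on the total cost of alignment does not depend on the number of levels.

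**Lemma 6.** *If $(u_k)$ is slow and $p<q$ are multiples of $2^j$, then*
$$\sum_{p<s<q,\ \operatorname{val}(s)<j}r_{\operatorname{val}(s)}(u_s)\le B(q-p).$$

*Proof:* Denote the summands by $r(s)$ and discard those equal to zero. Each remaining $u_s$ has a gap in $[r(s),\Lambda r(s)]$.

Say that $s$ *covers* the integers $k\in[s,s+r(s)/(4\xi)]$. There are at least $r(s)/(4\xi)$ of them, and they lie in $(p,q)$ because $r(s)\le2^{\operatorname{val}(s)}$. By slowness, each log-modulus of $u_s$ is within $r(s)/4$ of a log-modulus of $u_k$. So $u_k$ has a gap $\gamma>0$ with
$$\gamma/(2\Lambda)\le r(s)\le2\gamma.\tag{7}$$

If $s<s'$ cover the same $k$, then
$$\min\{r(s),r(s')\}\le2^{\min\{\operatorname{val}(s),\operatorname{val}(s')\}}\le s'-s\le r(s)/4,$$
and hence $r(s')\le r(s)/4$. For a given $k$ and $\gamma$, at most $2+\frac12\log_2\Lambda$ covering points can therefore satisfy (7). Each $u_k$ has at most $n^2/2$ positive gaps. Counting the covering pairs gives
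$$\sum_s\frac{r(s)}{4\xi}\le(q-p)\,\frac{n^2}{2}\Big(2+\frac12\log_2\Lambda\Big).\qquad∎$$

## IV. RECURSIVE STATE ESTIMATION

We call a model *finite* if $\mathcal X=\{1,\dots,n\}$, the prior and transition sets are polytopes, and all the operators $F_k$ belong to a fixed finite list. At time $k$ the filter learns which member of the list $F_k$ is. Every time-invariant finite-state model with polytopes is of this kind, and zero probabilities are allowed.

The rows of $F_k$ are the vectors $(\pi_z\ell_z)_z$, where $\pi$ is a vertex of a transition set and $\ell_z\in\{\underline\ell_k(z),\overline\ell_k(z)\}$. So the list has a common range $\kappa\ge1$, and we use the constants of Section III-B.

### A. Summaries of the past

A *$j$-interval* is an interval $(p,q]$ whose endpoints are nonnegative multiples of $2^j$ and satisfy $0<q-p\le2M2^j$. For each one we define a lower operator $\hat F^j_I\le F_I$ of range $\kappa|I|$.

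For $j=0$, set $\hat F^0_I=F_I$. For $j\ge1$, consider all partitions of $I$ into at most six consecutive $(j-1)$-intervals $I_1,\dots,I_m$; bisection gives one such partition. Each partition defines an operator
$$\tilde F=\hat F^{j-1}_{I_1}\cdots\hat F^{j-1}_{I_m}.$$
Let $\epsilon_j=\sigma_j/j^2$, so that $\epsilon_j\ge\tau/2$. For $h\in H_j$, let $T^j_I(h)$ be the pointwise maximum of $\tilde Fh$ over these partitions, rounded down to $\Gamma(\epsilon_j,2N\sigma_j)$. The rows of $\hat F^j_I$ at $x$ are
$$\{v\in W_{\kappa|I|}:\ v\cdot h\ge T^j_I(h)(x)\text{ for all }h\in H_j\}.\tag{8}$$

By induction $T^j_I(h)\le F_Ih$. So (8) contains the rows of $F_I$, and $\hat F^j_I\le F_I$. Lemma 2 gives, for each of the partitions,
$$\hat F^j_Ih\ge\tilde FS_{-\epsilon_j}h\qquad(h\in H_j).\tag{9}$$

**Lemma 7.** *For every $J\ge0$ and every $J$-interval $I^*$,*
$$F_{I^*}S_{-4M\sigma_J}\le\hat F^J_{I^*}\le F_{I^*}.$$

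*Proof:* Only the first inequality remains to be shown. Fix $h$, and take the slow sequence of Lemma 5 on $I^*$. For each $s$, put $l(s)=\min\{\operatorname{val}(s),J\}$ and $r(s)=r_{l(s)}(u_s)$. Let $u^*_s$ be given by Lemma 4 at level $l(s)$.

*Choice of the partitions.* For $0\le i<J$ and $m\in\mathbb Z$, the window $(mM2^i,(m+1)M2^i)$ contains $M/2$ odd multiples of $2^i$. Choose one that minimises $r$, and call it a *cut of level $i$*.

Split $I^*$ at its interior cuts of level $J-1$, split the pieces at their cuts of level $J-2$, and so on. This gives a tree whose nodes of level $j$ are $j$-intervals, since consecutive cuts of level $j$ are less than $2M2^j$ apart. A node of level $j$ meets at most five windows of level $j-1$, so it has at most six children.

*The loss of a node.* For a node $I=(p,q]$ of level $0$, put $a(I)=r(q)$. For a node of level $j\ge1$, with children $I_1,\dots,I_m$ separated by $s_1,\dots,s_{m-1}$, put
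$$a'(I)=\sum_{i\le m}a(I_i)+\sum_{i<m}r(s_i),\qquad a(I)=a'(I)+2\tau+\epsilon_j.$$
Unrolling the recursion,
$$a(I)=r(q)+2\sum_sr(s)+\sum_{i=1}^jn_i(2\tau+\epsilon_i).$$
Here $s$ runs over the cuts of level below $j$ in $(p,q)$, and $n_i$ is the number of nodes of level $i$ in the subtree of $I$.

The windows of these cuts lie in $(p-M2^j,q+M2^j)$, which has length at most $4M2^j$. Each cut costs no more than the average of the $M/2$ candidates in its window. Lemma 6 therefore gives
$$\sum_sr(s)\le\frac2M\,B\cdot4M2^j=8B2^j.$$
Also $n_i\le1+\sum_{l=i}^{j-1}(2^{j-l+1}+1)\le5\cdot2^{j-i}$. So the last sum in $a(I)$ is at most $5\sigma_j(2+\pi^2/6)\le19\sigma_j$. By (6),
$$a(I)\le r(q)+M\sigma_j.\tag{10}$$

*Induction on the level.* We claim that every node $I=(p,q]$ of level $j$ satisfies
$$\hat F^j_IS_{a(I)+b}\,u^*_q\ge S_bu_p\qquad\text{for all }b\ge2\sigma_j.\tag{11}$$
At level $0$ this follows from $S_{r(q)}u^*_q\ge u_q$, (4) and $F_Iu_q\ge u_p$.

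Let $j\ge1$, and let $\tilde F$ be the composition associated with the children of $I$. Apply (11) to the children from right to left, using $S_{r(s)}u_s\ge u^*_s$ at each separating point. This gives
$$\tilde FS_{a'(I)+b}\,u^*_q\ge S_bu_p\qquad\text{for all }b\ge\sigma_j.\tag{12}$$

Choose a multiple $c$ of $\sigma_j$ such that
$$b_0=c-a'(I)-\tau-\epsilon_j\in[\sigma_j,2\sigma_j].$$
Put $l=l(q)$, so that $l\ge j$. By (10), $0\le c\le(M+3)\sigma_l$. The map $S_c$ changes each difference of log-moduli by $0$ or $\pm2c$. Hence every gap of $w=S_cu^*_q$ is a multiple of $\sigma_j$ or exceeds $(\Lambda-2M-7)\sigma_l=L\sigma_l$. Thus $w$ is $j$-aligned.

The operator $\tilde FS_{-\epsilon_j}$ has range $\kappa|I|+\epsilon_j\le2^jR$. By (9), Lemma 3 and (12),
$$\hat F^j_IS_{a(I)+b_0}u^*_q=\hat F^j_IS_\tau w\ \ge\ \tilde FS_{-\epsilon_j-\tau}w=\tilde FS_{a'(I)+b_0}u^*_q\ \ge\ S_{b_0}u_p.$$
By (4) this extends to every $b\ge b_0$, which proves (11).

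*Conclusion.* At the root $I^*=(p,q]$ we have $S_{r(q)}h\ge u^*_q$ and $r(q)\le\sigma_J$. Combining (10), (11), Lemma 5 and (5),
$$\hat F^J_{I^*}S_{(M+4)\sigma_J}h\ \ge\ u_p\ \ge\ F_{I^*}S_{-\tau|I^*|}h\ \ge\ F_{I^*}S_{-2M\sigma_J}h.$$
Since $h$ is arbitrary and $3M+4\le4M$, the lemma follows. ∎

### B. The filter

**Theorem 2.** *Consider a finite model and $0<\eta\le1$. There is a filter that performs $O(1)$ operations at every step, has $O(\log t\log\log t)$ bits of memory at time $t$, and returns a CLP $\underline Q_t$ with*
$$\underline E^\eta_t[g]-\eta\operatorname{osc}(g)\ \le\ \underline Q_t[g]\ \le\ \underline E_t[g]\tag{13}$$
*for all $t\ge1$, all records of positive upper probability and all gambles $g$. Each value $\underline Q_t[g]$ is given by a linear program of size $O(1)$. The constants depend only on $\eta$, the prior and the list of operators.*

*Proof:* *Construction.* For $j\ge0$ and $s=m2^j$ with $m\ge1$, we define a set $\mathcal A^j_s\subseteq H_j$ of accepted gambles.

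- If $m\le M+1$, accept $h$ when $\underline E_{X_0}[\hat F^j_{(0,s]}h]\ge0$.
- If $m\ge M+2$, let $s'=2^{j+1}\lfloor(m-M)/2\rfloor$ and $I=(s',s]$. This is a $j$-interval of length $M2^j$ or $(M+1)2^j$. Round $\hat F^j_Ih$ down to a gamble $f\in H_{j+1}$, and accept $h$ when $f\in\mathcal A^{j+1}_{s'}$.

The output is
$$\underline Q_t[g]=\min\{\pi\cdot g:\ \pi\text{ a probability vector},\ \pi\cdot h\ge0\text{ for all }h\in\mathcal A^0_t\}.$$

*Correctness.* Put $a_0=2\tau$, and $a_j=5M\sigma_j$ for $j\ge1$. We show by induction on $s$ that, for $h\in H_j$,
$$G^\eta_sS_{-a_j}h\ge0\ \Longrightarrow\ h\in\mathcal A^j_s\ \Longrightarrow\ G_sh\ge0.\tag{14}$$
For $m\le M+1$ this follows from $G^\eta_s\le G_s$ and Lemma 7, or from $\hat F^0_I=F_I$ when $j=0$.

For $m\ge M+2$, the same facts and Lemma 2 with $\epsilon=\sigma_{j+1}$ give
$$F_IS_{-a_j}h\le f\le F_Ih.$$
If $f$ is accepted, then $G_sh\ge G_{s'}f\ge0$. For the first implication, note that $a_{j+1}=\eta M2^j\le\eta|I|$. By (5),
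$$G^\eta_{s'}S_{-a_{j+1}}f\ \ge\ G^\eta_{s'}S_{-\eta|I|}F_IS_{-a_j}h\ \ge\ G^\eta_sS_{-a_j}h.$$
So $f$ is accepted whenever the last term is nonnegative. This proves (14).

Every $h\in\mathcal A^0_t$ has $\underline E_t[h]\ge0$. The feasible set of the linear program therefore contains $\mathcal M(\underline E_t)$. Hence $\underline Q_t$ is a CLP and $\underline Q_t\le\underline E_t$.

For the other inequality we may assume $0\le g\le1$. Put $\mu=\underline E^\eta_t[g]$. By continuity, $G^\eta_t(g-\mu)\ge0$. Round $S_{2\tau}(g-\mu)$ up to a gamble $h\in H_0$. Then $h$ is accepted by (14), and
$$h-(g-\mu)\le(e^{2\tau}-1)+\max\{e^{-N\tau},(e^\tau-1)e^{2\tau}\}\le4\tau.$$
Since $\underline Q_t[h]\ge0$, we obtain $\underline Q_t[g]\ge\mu-\eta$.

*Work.* Job $(0,s)$ records the index of $F_s$ and computes $\mathcal A^0_s$. It runs at time $s$. For $j\ge1$ and a positive multiple $s$ of $2^j$, job $(j,s)$ computes $T^j_I$ for all $j$-intervals ending at $s$, and then $\mathcal A^j_s$. It runs at time $s+2^{j-1}$, whose valuation is $j-1$. So at most two jobs run at any time.

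Job $(j,s)$ needs only the jobs of level $j-1$ with endpoints in $(s-2M2^j,s]$, and the job $(j+1,s')$. When $j=0$, the first group is replaced by the last $2M$ indices. All of these are available, since job $(j+1,s')$ runs at time $s'+2^j<s$. It suffices to keep the results of the last $4M+1$ jobs of each level.

Each job makes a bounded number of evaluations of stored operators. By (8), one coordinate of such an evaluation is the minimum of at most $2^n$ linear programs of bounded size, one for each support of $v$. Each program can be solved by enumerating its vertices. So every job takes $O(1)$ operations.

*Memory.* A job of level $j$ stores $O(1)$ bits and, for $j\ge1$, $O(1)$ elements of a grid with $8Nj^2+3$ points. This takes $O(\log(j+2))$ bits. Only levels $j\le\log_2t$ are in use. Together with the time counter, the total is $O(\log t\log\log t)$. ∎

## V. GENERAL STATE SPACES

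We now return to the setting of Section II, with arbitrary time-varying CLPs.

**Definition 3.** For linear previsions, let $\|P-P'\|=\sup_{0\le h\le1}|P[h]-P'[h]|$. For a CLP $\underline P$, let $\underline P^{(\delta)}$ be the lower envelope of the linear previsions within distance $\delta$ of some member of $\mathcal M(\underline P)$. The *$\delta$-enlargement* of a model has prior $\underline E^{(\delta)}_{X_0}$, and each transition or measurement model $\underline E[\cdot|x]$ is replaced by
$$\Big(\inf_{|x'-x|\le\delta}\underline E[\cdot|x']\Big)^{(\delta)}.$$
Its operators and posterior are denoted by $F^{(\delta)}_k$ and $\underline E^{(\delta)}_t$. We also put $g_\delta(x)=\inf_{|x'-x|\le\delta}g(x')$.

The filter has access to the model through *queries*. A query returns the prior lower prevision of a gamble, or the infimum of a current conditional lower prevision of a gamble over a given set of states.

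**Theorem 3.** *Let $\mathcal X\subset\mathbb R^d$ be bounded and $0<\delta\le1$. There is a filter that, for every model of Section II, makes $O(1)$ queries and operations at every step, has $O(\log t\log\log t)$ bits of memory at time $t$, and returns a CLP $\underline Q_t$ with*
$$\underline E^{(\delta)}_t[g_\delta]-\delta\operatorname{osc}(g)\ \le\ \underline Q_t[g]\ \le\ \underline E_t[g]$$
*for all $t\ge1$, all records of positive upper probability and all gambles $g$. The constants depend only on $\mathcal X$ and $\delta$.*

*Proof:* Partition $\mathcal X$ into nonempty cells $C_1,\dots,C_n$ of diameter at most $\delta$. Identify $u\in\mathbb R^n$ with the gamble equal to $u_i$ on $C_i$. Let $m=\lceil2/\delta\rceil$. For a CLP $\underline P$ on $\mathcal X$, let $\Pi(\underline P)$ be the polytope of probability vectors $\pi$ such that
$$\pi\cdot u\ge\lfloor m\underline P[u]\rfloor/m\qquad\text{for all }u\in\{0,1/m,\dots,1\}^n.$$
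We first show that
$$\underline P^{(\delta)}[u]\le\min_{\pi\in\Pi(\underline P)}\pi\cdot u\le\underline P[u]\qquad(u\in\mathbb R^n).\tag{15}$$

The vectors of cell probabilities of the members of $\mathcal M(\underline P)$ form a compact convex subset of $\Pi(\underline P)$. This gives the second inequality.

For the first, take $\pi\in\Pi(\underline P)$. Rounding $u$ down to the grid shows that $\pi\cdot u\ge\underline P[u]-2/m$ for all $u\in[0,1]^n$. By the minimax theorem, some $P\in\mathcal M(\underline P)$ satisfies $P[u]-\pi\cdot u\le\delta$ for all such $u$. Replacing $u$ by $1-u$ gives $|P[u]-\pi\cdot u|\le\delta$. Put $P'=\sum_i\pi_iP[\cdot|C_i]$, using evaluation at a point of $C_i$ when $P(C_i)=0$. Then $P'$ has cell probabilities $\pi$, and $\|P-P'\|\le\delta$. This proves (15).

Now define a model on the cells. Its prior is $\Pi(\underline E_{X_0})$. Its transition set from cell $i$ at time $k$ is $\Pi(\inf_{x\in C_i}\underline E_{X_k}[\cdot|x])$. Its likelihood bounds $\underline\lambda_i$ and $\overline\lambda_i$ are $\inf_{C_i}\underline\ell_k$ and $\sup_{C_i}\overline\ell_k$, rounded down and up, respectively, to multiples of $1/m$.

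Its operators $F^c_k$ are found with $O(1)$ queries. They and the prior belong to finite lists depending only on $n$ and $m$. Apply Theorem 2 to this model with $\eta=\delta/4$, and call the output $\underline Q^c_t$.

At $x\in C_i$, the enlarged lower likelihood is at most
$$\max\{0,\inf_{C_i}\underline\ell_k-\delta\}\le e^{-2\eta}\underline\lambda_i,$$
and the enlarged upper likelihood is at least
$$\min\{1,\sup_{C_i}\overline\ell_k+\delta\}\ge\overline\lambda_i.$$
Together with (15), these bounds give
$$F^{(\delta)}_ku\le e^{-\eta}F^c_kS_{-\eta}u,\qquad F^c_ku\le F_ku\qquad(u\in\mathbb R^n).$$
Compose these inequalities and apply (15) to the prior. It follows that the record has positive upper probability in the cell model and, by (13), that
$$\underline E^{(\delta)}_t[u]-\eta\operatorname{osc}(u)\le\underline Q^c_t[u]\le\underline E_t[u].$$

Finally set $\underline Q_t[g]=\underline Q^c_t[u]$, where $u_i=\inf_{C_i}g$. This is a CLP on $\mathcal X$. The theorem follows from $g_\delta\le u\le g$ and $\operatorname{osc}(u)\le\operatorname{osc}(g)$. ∎

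Robust models are often neighbourhoods of a nominal model. For most radii, the two bounds in Theorem 3 are close, however large $t$ is.

**Corollary 1.** *Fix a model, a time $t$, a record of positive upper probability and a gamble $g$. Let $\underline Q^{(\alpha)}_t$ be the output of the filter of Theorem 3 for the $\alpha$-enlargement. For all $\alpha>0$ outside a set of Lebesgue measure at most $\sqrt\delta$, which may depend on the fixed data,*
$$0\le\underline E^{(\alpha)}_t[g]-\underline Q^{(\alpha)}_t[g]\le2\sqrt\delta\operatorname{osc}(g)+\sup(g-g_\delta).$$

*Proof:* The neighbourhoods in Definition 3 are convex and weak\*-compact. By the triangle inequality, the $\delta$-enlargement of the $\alpha$-enlargement is therefore contained in the $(\alpha+\delta)$-enlargement. With $\phi(\alpha)=\underline E^{(\alpha)}_t[g]$, Theorem 3 bounds the error by
$$\phi(\alpha)-\phi(\alpha+\delta)+\delta\operatorname{osc}(g)+\sup(g-g_\delta).$$
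The function $\phi$ is nonincreasing with values in $[\inf g,\sup g]$. Hence
$$\int_0^\infty\big(\phi(\alpha)-\phi(\alpha+\delta)\big)\,d\alpha\le\delta\operatorname{osc}(g),$$
and Markov's inequality completes the proof. ∎

## VI. A LINEAR-VACUOUS MIXTURE MODEL

We now show that the memory in Theorem 2 is nearly optimal. Consider a system that starts in a healthy state $0$ and has two absorbing fault states, $1$ and $2$. The transition from $0$ is the linear-vacuous mixture
$$\underline E_{X_k}[h|0]=\tfrac67h(0)+\tfrac17\min\{h(1),h(2)\}.$$
The sensor is precise, with three symbols $\mathsf a,\mathsf b,\mathsf c$. Their probabilities are $(\frac13,\frac13,\frac13)$ in state $0$, $(\frac47,\frac27,\frac17)$ in state $1$, and $(\frac27,\frac17,\frac47)$ in state $2$. Let $g=\mathbf 1_{\{1,2\}}$.

**Theorem 4.** *Let $0<\eta\le1/120$. Suppose that, for this model and every record of length $t\le T$, a filter returns a number in $[\underline E^\eta_t[g]-\frac15,\ \underline E_t[g]+\frac15]$. Then at some time not exceeding $T$ its memory takes at least $2^m$ values, where*
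$$m=\Big\lfloor\frac{\ln(1+\eta T)}{60\eta}\Big\rfloor.$$

*Proof:* Identify $\mathsf a,\mathsf b,\mathsf c$ with the vectors $(1,0),(0,-1),(-1,1)$. Let $z_k$ be the sum of the first $k$ measurements, and put
$$\theta_k=\tfrac17\,2^{\min_{x\in\{1,2\}}(z_t-z_k)_x}.$$

Run the backward recursion on $g-\mu$, with $0\le\mu\le1$. Multiply the lower likelihoods by $e^{-2\eta}$ and divide each step by $2/7$. At a fault state $x$, the value at time $k$ is $(1-\mu)e^{-2\eta(t-k)}2^{(z_t-z_k)_x}$. At state $0$ the value starts from $-\mu$. In passing from time $k+1$ to time $k$, it is multiplied by $e^{-2\eta}$ if positive, and then increased by $(1-\mu)e^{-2\eta(t-k)}\theta_k$. The exact recursion is the case $\eta=0$. With $\psi(x)=x/(1+x)$, we obtain
$$\underline E_t[g]=\psi\Big(\sum_{k=0}^{t-1}\theta_k\Big),\qquad\underline E^\eta_t[g]\ge\psi\big(e^{-2\eta(t-k)}\theta_k\big)\quad(0\le k<t).\tag{16}$$

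Let $d_i=\lceil8(1+60\eta)^{i-1}\rceil$ and $D_i=d_1+\dots+d_i$. Then $8\le d_i\le d_{i+1}\le2d_i$ and $D_i\le9((1+60\eta)^i-1)/(60\eta)$. Consequently,
$$6D_m\le T,\qquad12\eta D_i\le\tfrac{27}{80}d_i\le\tfrac{\ln2}{2}d_i.$$

Encode $m$ bits in the order $i=m,\dots,1$, using the word $\mathsf a^{2d_i}\mathsf b^{2d_i}$ for $0$ and $\mathsf b^{2d_i}\mathsf a^{2d_i}$ for $1$. The path $(z_k)$ goes round a chain of squares of sides $2d_i$, each from its upper left to its lower right corner. To read bit $i$, append $\mathsf c^{2D_{i-1}+d_i}$, which brings $z_t$ to the centre of square $i$. The total length is at most $6D_m\le T$.

If bit $i$ is $1$, the path visited $z_k=z_t-(d_i,d_i)$ at a time $k$ with $t-k\le6D_i$. Then $e^{-2\eta(t-k)}\theta_k\ge2^{d_i/2}/7\ge16/7$, and (16) gives $\underline E^\eta_t[g]\ge16/23$.

If bit $i$ is $0$, each of the $4d_l$ steps on square $l$ starts at a point $z_k$ with
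$$7\theta_k\le2^{-d_i-16(|l-i|-1)^+}.$$
Since $d_l\le2^{|l-i|}d_i$, these points contribute at most $24d_i2^{-d_i}<1$ to $7\sum_k\theta_k$. The final word contributes at most $\sum_{r\ge1}2^{-r}=1$. Hence $\underline E_t[g]\le2/9$.

Because $2/9+1/5<16/23-1/5$, the output determines bit $i$. The appended word depends only on $i$. So the $2^m$ encodings, all of length $4D_m$, must leave different memories. ∎

For fixed $\eta$, Theorem 4 requires $\Omega(\log T)$ bits. It also explains why (13) involves a widened model. A filter that stays within $1/5$ of the exact posterior satisfies the hypothesis for every $\eta$, and letting $\eta\to0$ excludes sublinear memory.

## VII. CONCLUSIONS

We have shown that the backward pass in the main theorem of [1] can be replaced by a recursion with constant work per step and nearly logarithmic memory, for arbitrary CLPs on a bounded state space with finite measurement sets. The resulting bounds remain valid for the original model. Their excess caution is controlled, at all times, by one arbitrarily small enlargement of that model.

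Three questions remain. The first is whether the factor $\log\log t$ can be removed, and whether the lower bound extends to the weaker guarantee of Theorem 3. The second concerns the constants, which grow at least exponentially with the number of states or cells, so that the construction is not yet a practical algorithm. The third is whether comparable costs can be achieved by posteriors that are jointly coherent with the local models, a property we have not claimed for $\underline Q_t$.
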